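# Smoothness of Exact Resampling Based Confidence Regions

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Generative models are often available only as black boxes that turn a parameter and a random seed into a sample. Confidence regions for the parameter can still be constructed. A statistic of the observed sample, called the *reference variable*, is ranked among the same statistics of $m-1$ simulated samples, and the parameters at which this rank is high are rejected. Such regions have exact coverage for every $m$, whatever is inside the box [1][2][3]. Once the seeds are fixed, however, the rank is a step function of the parameter, which makes it hard to optimize and makes the region hard to compute [4]. For this reason Novák [1], following [5], uses a *smoothed rank* that interpolates between neighbouring simulated values. The slope of the resulting critical value is determined by at most two simulations, so its noise does not vanish as $m$ grows. This raises our question: *how smooth can a rank be if it has to remain exact?*

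The closest earlier works secure one of the two properties at a time. Randomized conformal p-values are exact, but they are still step functions [6, Theorem 9.3]. Kernel smoothed Monte Carlo p-values [7], conformal distributions [8] and sample quantiles [9] are differentiable, but only approximately calibrated. When coverage is not required, the slope of a quantile can be estimated at rate $m^{-2/5}$ in sufficiently smooth models, although the slope of the sample quantile is inconsistent [10][11]. We know of no earlier lower bound on the roughness that exact coverage forces.

Our first goal is to find this bound, including its constant. For fixed seeds, the coverage of a region is a function of the true parameter. Let $\rho$ be the root mean square slope of this random function, and let $\delta$ be its root mean square distance from the coverage of the ordinary rank. We prove that in the range $1/m\ll\delta\ll1$ every exact choice of critical value satisfies

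$$\delta\,\rho^2\ \ge\ (1-o(1))\,\frac{3}{5\sqrt5}\,\frac{\kappa}{m},\tag{I.1}$$

where $\kappa$ is an explicit constant of the model. The bound holds at each individual model, even for methods designed with that model in mind. We also construct a differentiable rank that is exactly uniform under the null hypothesis and attains (I.1) when $\delta\ll m^{-1/3}$. It follows that an exact method can control the value and the slope of its coverage simultaneously at rate $m^{-1/3}$ and no faster, however smooth the model is.

Our second goal is to find out how much exactness must be given up to escape this cube root law. The law persists when coverage errors of order $m^{-2/3}$ are tolerated, and it fails for every tolerance of larger order.

## II. The Resampling Framework

### A. Threshold Rules

A black box $G$, a statistic $T$ and a seed $\xi$ determine a *path* $\theta\mapsto Z_\theta=T(G(\theta,\xi),\theta)$ on an open set $\Theta\subseteq\mathbb R^d$. Only the distribution of this path will matter.

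**Definition II.1.** *A model is the distribution $P$ of a random continuous function $Z:\Theta\to\mathbb R$ for which every distribution function $F_\theta(z)=\mathbb P(Z_\theta\le z)$ is continuous.*

The alternative reference variables $Z^{(1)},\dots,Z^{(m-1)}$ are i.i.d. paths from $P$, and $Y^{(1)}_\theta\le\dots\le Y^{(m-1)}_\theta$ are their ordered values at $\theta$. If $\theta$ is the true parameter, the reference variable $Z^{(0)}_\theta$ of the original sample is independent of them and has distribution function $F_\theta$.

**Definition II.2.** *A threshold rule is a measurable real function $c_\theta$ of $\theta$, of the whole paths $Z^{(1)},\dots,Z^{(m-1)}$, and of an independent auxiliary seed with a fixed distribution. Its confidence region is $\{\theta:Z^{(0)}_\theta\le c_\theta\}$ and its conditional coverage is*

$$C_\theta=F_\theta(c_\theta).\tag{II.1}$$

*The rule is $\varepsilon$-exact at level $\alpha$ if $|\mathbb EC_\theta-\alpha|\le\varepsilon$ for every model and every $\theta$. It is exact if this holds with $\varepsilon=0$.*

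We fix a rational level $\alpha\in(0,1)$ and let $m$ run through the integers for which $k=\alpha m$ is an integer. The *rank rule* $c_\theta=Y^{(k)}_\theta$ is exact, since its conditional coverage has distribution $\mathrm{Beta}(k,m-k)$. Cutting the smoothed rank of [1] at $(k+1)/m$ gives the same threshold.

Exactness will be used through the following form of the completeness of order statistics, which goes back to [12].

**Lemma II.3.** *Let $c$ be exact, let $Z^{(m)}$ be a further independent path from $P$, and let $g$ be an integrable symmetric function of $Z^{(1)},\dots,Z^{(m)}$. Then for every $\theta$,*

$$\mathbb E\big[g\,\mathbb I_{\{Z^{(m)}_\theta\le c_\theta\}}\big]=\alpha\,\mathbb Eg.\tag{II.2}$$

*Proof.* Let $X=\mathbb P(Z^{(m)}_\theta\le c_\theta\mid Z^{(1)},\dots,Z^{(m)})-\alpha$. If $a\ge0$ is a bounded function of a path with $\mathbb Ea>0$, then $a\,dP/\mathbb Ea$ is a model. Hence $\mathbb E[X\prod_{i=1}^m a(Z^{(i)})]=0$.

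Substitute $a=\sum_{j=1}^m x_j\mathbb I_{A_j}$ with $x_j\ge0$ and take the coefficient of $x_1\cdots x_m$. This shows that the average $\bar X$ of $X$ over all permutations of the paths integrates to zero on every set $A_1\times\dots\times A_m$. So $\bar X=0$ almost surely, and $\mathbb E[gX]=\mathbb E[g\bar X]=0$. □

*Remark.* Our lower bounds only use the coverage under bounded reweightings of $P$. These models arise from the same $G$ and $T$ when the distribution of the seed is changed.

### B. Fluctuation and Roughness

We fix a model, a parameter $\theta_0$ and a direction $\vartheta$. A subscript $t$ stands for $\theta_0+t\vartheta$, and a dot denotes differentiation in $t$. The variable $U_t=F_t(Z_t)$ is uniform on $[0,1]$. The ordered values of $U_0^{(1)},\dots,U_0^{(m-1)}$ are denoted by $V_1<\dots<V_{m-1}$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Definition II.4.** *The fluctuation, the displacement and the roughness of a threshold rule are, respectively,*

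$$\sigma=\|C_0-\alpha\|_2,\qquad\delta=\|C_0-V_k\|_2,\qquad\rho=\liminf_{t\downarrow0}\frac{\|C_t-C_0\|_2}{t}.\tag{II.3}$$

The ideal threshold is the true $\alpha$-quantile, for which $\sigma=\rho=0$. No regularity is required of the rule. The fixed model is assumed to satisfy the following conditions throughout.

**Assumption II.5.** *There are $t_0>0$, a number $q$ with $F_0(q)=\alpha$, and a function $M\ge1$ of the path such that:*

*A1) For $|t|\le t_0$ the path is twice continuously differentiable, with $|\dot Z_t|,|\ddot Z_t|\le M$ and $\mathbb EM^4<\infty$.*

*A2) The map $(t,z)\mapsto F_t(z)$ is Lipschitz on $[-t_0,t_0]\times\mathbb R$ and twice continuously differentiable near $(0,q)$. The density $f=F_0'$ satisfies $f(q)>0$.*

*A3) Near $(0,q)$, the conditional distribution of $\dot Z_t$ given $Z_t=z$ is weakly continuous in $(t,z)$, and $\mathbb E[M^4\mid Z_t=z]$ is bounded.*

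*A4) If $v(z)$ and $\Sigma(z)$ are the conditional mean and variance of $\dot Z_0$ given $Z_0=z$, then*

$$\kappa:=f(q)^2\,\Sigma(q)>0.\tag{II.4}$$

Condition A4 says that paths passing through the quantile do not all have the same slope.

*Example.* Let $G(\theta,\xi)=\mu(\theta)+\xi$, where $\xi$ is a standard Gaussian vector and $\mu$ is smooth, with Jacobian $J_\theta$ of rank $d\ge2$. The loglikelihood-based reference variable of [1] is $Z_\theta=\|J_\theta^{\mathrm T}\xi\|^2$, and A1–A3 hold with $M$ a multiple of $1+\|\xi\|^2$. Given $J_0^{\mathrm T}\xi=x$, the variance of $\dot Z_0$ is four times the squared distance of $\dot J_0x$ from the range of $J_0$. Thus A4 holds whenever the tangent space of the regression surface turns in the direction $\vartheta$.

Choose an open interval $I'\ni q$ so small that the local conditions in A2 and A3 hold, and $f$ is positive, on a neighbourhood of its closure. Put $I=F_0(I')$. Define $\zeta=\dot U_0$ if $U_0\in I$, and $\zeta=0$ otherwise. The letter $L$ denotes constants that depend only on the model and $\alpha$, and may change between occurrences.

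**Lemma II.6.** *The following hold for $0<t\le t_0$.*

*I.) $|U_t-U_0|\le LMt$, and if $U_0\in I$, then $|U_t-U_0-t\zeta|\le LM^2t^2$.*

*II.) $\mathbb E[\zeta\mid U_0]=0$, and $v=-\dot F_0/f$ is continuously differentiable on $I'$. The function $\kappa(u)=\mathbb E[\zeta^2\mid U_0=u]$ is bounded, is continuous on $I$, and satisfies $\kappa(\alpha)=\kappa$.*

*III.) The function $\Gamma_t(u)=t^{-1}\mathbb E[\zeta\,\mathbb I_{\{U_t\le u\}}]$ satisfies $|\Gamma_t|\le L$. If $t\downarrow0$ and $u_t\to u\in I$, then $\Gamma_t(u_t)\to-\kappa(u)$.*

*Proof.* The first bound in I follows from A1 and A2. The second follows from Taylor's formula if $Mt$ is below a small constant, and from the first bound otherwise.

For $p\in\{0,1\}$, with $\zeta^0=1$, consider

$$t^{-1}\,\mathbb E\big[\zeta^p\big(\mathbb I_{\{U_t\le u_t\}}-\mathbb I_{\{U_0\le u_t\}}\big)\big].\tag{II.5}$$

The event $U_0\notin I$ contributes nothing if $p=1$. If $p=0$ and $u_t\to u\in I$, it contributes $O(t^3)$, because the indicators can then differ only when $Mt$ exceeds a positive constant. On the event $U_0\in I$, the substitution $U_0=u_t+tx$ gives

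$$\int\mathbb E\big[\zeta^p\big(\mathbb I_{\{x+(U_t-U_0)/t\le0\}}-\mathbb I_{\{x\le0\}}\big)\,\big|\,U_0=u_t+tx\big]\,\mathbb I_{\{u_t+tx\in I\}}\,dx.$$

The indicators differ only if $|x|\le LM$. By A3 the integrand is therefore bounded by $L(1+|x|)^{-3}$, for any value of $u_t$.

If $u_t\to u\in I$, then by I and A3 the integrand converges, for all but countably many $x$, to $\mathbb E[\zeta^p(\mathbb I_{\{x+\zeta\le0\}}-\mathbb I_{\{x\le0\}})\mid U_0=u]$. Hence (II.5) tends to $-\mathbb E[\zeta^{p+1}\mid U_0=u]$.

For $p=0$ the expression (II.5) is zero, since $U_t$ is uniform. As $\zeta=\dot F_0(Z_0)+f(Z_0)\dot Z_0$ when $Z_0\in I'$, this proves II. The case $p=1$ then proves III. □

In particular, $v(q)$ is the slope of the true quantile, as shown in [10]. If $c_t$ is differentiable and $c_0\in I'$, then $\dot C_0=f(c_0)(\dot c_0-v(c_0))$. So the roughness measures the noise in the slope of the threshold, which enters the normal vector $\nabla Z^{(0)}_\theta-\nabla c_\theta$ of the boundary of the region.

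For the rules that we construct, $\dot c_0=\sum_i\omega_i\dot Z_0^{(i)}$ is a convex combination. Both $c_0$ and the weights are determined by the values $Z^{(i)}_0$ and the auxiliary seed. Given these, the second moment of $\dot C_0$ is

$$f(c_0)^2\Big[\sum_i\omega_i^2\,\Sigma(Z_0^{(i)})+\Big(\sum_i\omega_i\,v(Z_0^{(i)})-v(c_0)\Big)^2\Big],\tag{II.6}$$

provided that $c_0$ and the values with positive weight lie in $I'$. In that case (II.6) is bounded.

By Hoeffding's inequality, this proviso will fail only with probability exponentially small in $m$. Our rules also satisfy $|C_t-C_0|\le Lt\max_iM^{(i)}$. Dominated convergence and the Cauchy–Schwarz inequality then show that $\rho^2$ is the expectation of (II.6), up to an exponentially small error. We omit such errors below.

*Remark.* The rank rule puts all its weight on one path, so $\rho^2\to\kappa$. Interpolating between two neighbouring order statistics leaves $\sum_i\omega_i^2\ge1/2$, so the roughness of the smoothed rank of [1] does not vanish either.

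## III. An Exact Smoothed Rank

Let $K(x)=\frac34(1-x^2)_+$ be the Epanechnikov kernel and let $H$ be its distribution function. We will use $\int x^2K(x)\,dx=1/5$ and $\int K^2=3/5$.

Replacing the indicators in the rank by $H$, as in [7], destroys exactness. It is restored by including the original sample in the average and perturbing it with noise drawn from the kernel itself. A related randomization, in the space of covariates, is used in [13].

**Definition III.1.** *Let $h>0$, and let $\eta$ be an auxiliary seed with density $K$, drawn once for all $\theta$. The jittered rank is*

$$\hat{\mathcal R}^{(m)}_\theta=\frac1m\sum_{i=0}^{m-1}H\Big(\eta+\frac{Z^{(0)}_\theta-Z^{(i)}_\theta}{h}\Big).\tag{III.1}$$

**Theorem III.2.** *At the true parameter, $\hat{\mathcal R}^{(m)}_\theta$ is uniform on $[0,1]$, for every model and every $m$ and $h$. The region $\{\theta:\hat{\mathcal R}^{(m)}_\theta\le\alpha\}$ is given by the exact rule $c_\theta=x_\theta-h\eta$, where $x_\theta$ is the unique root of*

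$$\sum_{i=1}^{m-1}H\Big(\frac{x-Z^{(i)}_\theta}{h}\Big)=k-H(\eta).\tag{III.2}$$

*Moreover, $|x_\theta-Y^{(k)}_\theta|<h$. If the paths are continuously differentiable, then so is the threshold, and*

$$\dot c_t=\sum_i\omega_i\dot Z^{(i)}_t,\qquad\omega_i=\frac{K((x_t-Z^{(i)}_t)/h)}{\sum_jK((x_t-Z^{(j)}_t)/h)}.\tag{III.3}$$

*Proof.* Condition on the multiset of the $m$ reference variables at the true parameter. By exchangeability, $Z^{(0)}_\theta+h\eta$ has the continuous distribution function $x\mapsto\frac1m\sum_{i=0}^{m-1}H((x-Z^{(i)}_\theta)/h)$. The jittered rank is this function evaluated at $Z^{(0)}_\theta+h\eta$, so it is uniform.

The left side of (III.2) is continuous and nondecreasing, with limits $0$ and $m-1$. The right side lies in $(k-1,k)$, so it is not an integer. At a root, some summand is therefore strictly between $0$ and $1$, and the derivative in $x$ is positive (compare [9, Lemma 2.1]). This gives uniqueness, the description of the region and, by the implicit function theorem, (III.3).

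Finally, the left side is at most $k-1$ at $Y^{(k)}_\theta-h$ and at least $k$ at $Y^{(k)}_\theta+h$. □

We call this threshold the *jittered rule*.

## IV. Asymptotic Behavior

### A. A Lower Bound for All Exact Rules

The jitter adds noise to the region, and one may hope that a better construction avoids it. The next theorem rules this out. As the parameter moves, exactness forces the threshold to follow the paths that could cross it. A threshold with small displacement has few such paths, and it inherits their noise.

**Theorem IV.1.** *Let $\delta_m\to0$ and $m\delta_m\to\infty$. Every sequence of exact rules with $\delta\le\delta_m$ satisfies*

$$\rho^2\ \ge\ (1-o(1))\,\frac{3}{5\sqrt5}\,\frac{\kappa}{m\delta_m}.\tag{IV.1}$$

*Proof.* First we construct a symmetric test function. Put $w=\sqrt5\,\delta_m$ and $\phi(x)=(1-x^2/w^2)_+$. Let $y(u)$ be the $k$-th smallest of $u,V_1,\dots,V_{m-1}$, which is the point of $[V_{k-1},V_k]$ nearest to $u$. With a further independent path $Z^{(m)}$, define

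$$S(y)=\sum_{i=1}^{m-1}\zeta^{(i)}\phi(U^{(i)}_0-y),\qquad g(u)=S(y(u))+\zeta^{(m)}\phi(u-y(u)).$$

Then $g(U_0^{(m)})$ is a symmetric function of all $m$ paths. The events $\{Z_t^{(m)}\le c_t\}$ and $\{U_t^{(m)}\le C_t\}$ agree almost surely. Applying Lemma II.3 at $t$ and at $0$ gives

$$\mathbb E\big[g(U^{(m)}_0)\,\Delta_t\big]=0,\qquad\text{where }\ \Delta_t=\mathbb I_{\{U^{(m)}_t\le C_t\}}-\mathbb I_{\{U^{(m)}_0\le C_0\}}.\tag{IV.2}$$

Next we differentiate this identity for fixed $m$. We may assume that $\rho<\infty$. Put $D_t=(C_t-C_0)/t$, and let $t\downarrow0$ along a sequence on which $\|D_t\|_2\to\rho$ and $C_t\to C_0$ almost surely. Since $U_0^{(m)}\ne C_0$ almost surely, we also have $\Delta_t\to0$ almost surely.

The function $g$ has Lipschitz constant $Q=\frac2w\sum_{i=1}^m|\zeta^{(i)}|$, which is square integrable. If $\Delta_t\neq0$, then $|U_0^{(m)}-C_0|\le t(|D_t|+LM^{(m)})$. Therefore

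$$t^{-1}\,\mathbb E\big|\big(g(U_0^{(m)})-g(C_0)\big)\Delta_t\big|\le\big\||D_t|+LM^{(m)}\big\|_2\,\|Q\Delta_t\|_2\to0.$$

So we may divide (IV.2) by $t$ and replace $g(U_0^{(m)})$ with $g(C_0)$. Write $\chi=\phi(C_0-y(C_0))\in[0,1]$. Integrating over $Z^{(m)}$ and using $\mathbb E[\zeta\mid U_0]=0$, we obtain

$$\mathbb E\big[S(y(C_0))\,D_t\big]+\mathbb E\big[\chi\,\Gamma_t(C_t)\big]\to0.$$

Part III of Lemma II.6 and the Cauchy–Schwarz inequality now yield

$$\rho\,\|S(y(C_0))\|_2\ \ge\ \mathbb E[\chi\,\kappa(C_0)]-L\,\mathbb P(C_0\notin I).\tag{IV.3}$$

It remains to evaluate both sides as $m\to\infty$. We have $\|C_0-\alpha\|_2\le\delta_m+m^{-1/2}\to0$. Also $|C_0-y(C_0)|\le|C_0-V_k|$, so $\mathbb E\chi\ge1-\delta_m^2/w^2=4/5$. The right side of (IV.3) is thus at least $\frac45\kappa-o(1)$.

Given the values $U_0^{(i)}$, the variables $\zeta^{(i)}$ are independent and centered. Given $V_k$, the other values form uniform samples on $[0,V_k]$ and on $[V_k,1]$. Hence $\mathbb ES(V_k)^2$ is the expectation of

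$$\kappa(V_k)+\frac{k-1}{V_k}\int_0^{V_k}\kappa(u)\phi(u-V_k)^2du+\frac{m-1-k}{1-V_k}\int_{V_k}^1\kappa(u)\phi(u-V_k)^2du.$$

Here $V_k\to\alpha$ in probability, and every fixed moment of $1/V_k$ and $1/(1-V_k)$ is bounded for large $m$. Since $\int\phi^2=\frac{16}{15}w$ and $mw\to\infty$,

$$\mathbb ES(V_k)^2=(1+o(1))\,\tfrac{16}{15}\,\kappa\,mw.\tag{IV.4}$$

The point $y(C_0)$ may depend on the variables $\zeta^{(i)}$, so we compare it with $V_k$ pathwise. Let $\mathcal N$ be the set of indices $i\le m-1$ for which $U^{(i)}_0$ is within distance $w$ of $[V_{k-1},V_k]$. Then

$$|S(y(C_0))-S(V_k)|\le\frac2w\,(V_k-V_{k-1})\sum_{i\in\mathcal N}|\zeta^{(i)}|.$$

We have $\|V_k-V_{k-1}\|_4=O(1/m)$. Given $V_{k-1}$ and $V_k$, the number $\#\mathcal N-2$ is a sum of two binomial variables, which gives $\|\#\mathcal N\|_4=O(mw)$. As $\kappa(\cdot)$ is bounded, conditioning on the values shows that the difference above is $O(1)$ in $L^2$.

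Thus (IV.4) also holds for $S(y(C_0))$. Substituting it into (IV.3),

$$\rho^2\ge(1-o(1))\,\frac{(4\kappa/5)^2}{\frac{16}{15}\,\kappa\,m\sqrt5\,\delta_m},$$

which is (IV.1). □

*Remark.* The constant $3/(5\sqrt5)$ is the least possible value of $\int p^2$ over probability densities $p$ with unit variance. The parabolic test function comes from that classical extremal problem [14][15].

A displacement from the rank rule might conceivably move the threshold towards the true quantile. For exact rules it is, to first order, added noise.

**Lemma IV.2.** *Every sequence of exact rules with $\sigma\to0$ satisfies*

$$\sigma^2=(1+o(1))\Big(\frac{\alpha(1-\alpha)}{m}+\delta^2\Big).\tag{IV.5}$$

*Proof.* Let $B=\frac1m\sum_{i=1}^{m-1}(\alpha-\mathbb I_{\{U^{(i)}_0\le\alpha\}})$. Lemma II.3 with $g=\sum_{i=1}^{m}(\alpha-\mathbb I_{\{U^{(i)}_0\le\alpha\}})$ gives

$$m\,\mathbb E[BC_0]=\mathbb E\min(C_0,\alpha)-\alpha^2\to\alpha(1-\alpha).$$

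The same holds with $V_k$ in place of $C_0$, so $\mathbb E[B(C_0-V_k)]=o(1/m)$. Both $m\mathbb EB^2$ and $m\operatorname{Var}V_k$ also tend to $\alpha(1-\alpha)$, and hence $\|V_k-\alpha-B\|_2=o(m^{-1/2})$. It follows that

$$\mathbb E[(C_0-V_k)(V_k-\alpha)]=o(1/m)+o(\delta m^{-1/2}).$$

Expanding the square of $(C_0-V_k)+(V_k-\alpha)$ proves the claim. □

### B. Attaining the Bound

To analyse the jittered rule, we need to know that the simulated values are evenly spread around an order statistic. Let $l/m\to\alpha$, $h\to0$ and $mh\to\infty$. Put $y=Y_0^{(l)}$ and

$$N(s)=\#\{1\le i\le m-1:Z^{(i)}_0\le y+hs\}-l,\qquad W=\sup_{|s|\le2}|N(s)-mhf(y)s|,$$

with the convention that $W=0$ if $y\notin I'$.

**Lemma IV.3.** *For every fixed $p\ge2$ we have $\|W\|_p=O(\sqrt{mh}+mh^2)$. For every small fixed $\gamma>0$, the event*

$$\Omega_\gamma=\{|y-q|\le\gamma,\ W\le\gamma mh\}$$

*fails with probability $O((mh)^{-3}+h^6)$.*

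*Let $x$ solve $\sum_{i=1}^{m-1}H((x-Z_0^{(i)})/h)=a$ for some $a\in(l-1,l)$, and define its weights as in (III.3). On $\Omega_\gamma$, for large $m$,*

$$|x-y|\le L\gamma h,\qquad\Big|\sum_i\omega_i(Z_0^{(i)}-x)\Big|\le L\gamma h,\qquad\Big|mhf(q)\sum_i\omega_i^2-\frac35\Big|\le L\gamma.\tag{IV.6}$$

*Proof.* Condition on $y\in I'$. For $0\le s\le2$, the count $N(s)$ is binomial with $m-1-l$ trials and success probability

$$\pi(s)=\frac{F_0(y+hs)-F_0(y)}{1-F_0(y)}=O(h).$$

Its mean is $mhf(y)s+O(mh^2+mh|F_0(y)-l/m|+h)$, and $\|F_0(y)-l/m\|_p=O(m^{-1/2})$. The centered count divided by $1-\pi(s)$ is a martingale in $s$. By Doob's inequality and the moment bounds for binomial variables, its supremum is $O(\sqrt{mh})$ in $L^p$. Negative $s$ are treated in the same way, with $y$ itself contributing $-1$. This proves the bound on $W$. Markov's inequality with $p=6$ and Hoeffding's inequality for $y$ give the bound on the failure probability.

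On $\Omega_\gamma$ we have $N(s)=\lambda(s+O(\gamma))$ for $|s|\le2$, where $\lambda=mhf(q)$. Write $x=y+hb$. As in Theorem III.2, $|b|<1$. The equation for $x$ reads

$$a-l=\int K(u)N(b-u)\,du=\lambda(b+O(\gamma)),$$

so $b=O(\gamma)$ for large $m$. For a Lipschitz function $\psi$ supported in $[-1,1]$, integration by parts gives

$$\sum_i\psi\Big(\frac{x-Z_0^{(i)}}h\Big)=\int\psi'(u)N(b-u)\,du=\lambda\Big(\int\psi+O(\gamma)\Big).$$

Taking $\psi(u)=K(u)$, $uK(u)$ and $K(u)^2$ proves (IV.6). □

**Theorem IV.4.** *If $h\to0$ and $mh\to\infty$, then the jittered rule satisfies*

$$\delta^2\sim\frac{f(q)^2h^2}{5},\qquad\rho^2=\frac{3\kappa}{5mhf(q)}+\frac{f(q)^2v'(q)^2h^2}{5}+o\Big(\frac1{mh}+h^2\Big).\tag{IV.7}$$

*In particular, if $1/m\ll h\ll m^{-1/3}$, then $\delta\rho^2\sim\frac{3}{5\sqrt5}\frac{\kappa}{m}$, so (IV.1) is attained.*

*Proof.* Apply Lemma IV.3 with $l=k$. We always have $|C_0-V_k|\le Lh$, and on $\Omega_\gamma$ we have $C_0-V_k=-f(q)h(\eta+O(\gamma))$. Since $\mathbb E\eta^2=1/5$, letting first $m\to\infty$ and then $\gamma\to0$ gives the formula for $\delta$.

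On $\Omega_\gamma$ we also have $\sum_i\omega_i(Z_0^{(i)}-c_0)=h(\eta+O(\gamma))$, and all values with positive weight are within $2h$ of $c_0$. By (IV.6) and the continuity of $f$, $\Sigma$ and $v'$, the expression (II.6) equals

$$\frac{3\kappa}{5mhf(q)}+f(q)^2v'(q)^2h^2\eta^2,\tag{IV.8}$$

up to an error of $(mh)^{-1}+h^2$ times a factor that tends to zero with $\gamma$. Since (II.6) is bounded, the complement of $\Omega_\gamma$ contributes $O((mh)^{-3}+h^6)$. Taking expectations and the same two limits proves the formula for $\rho$. □

*Remark.* The jittered rank does not depend on the model, the parameter, the direction or the level. A single procedure therefore attains the bound for all of them at once, wherever Assumption II.5 holds. Summing over the coordinate directions gives the same results for the full gradient, with $\kappa=f(q)^2\operatorname{tr}\operatorname{Cov}(\nabla Z_{\theta_0}\mid Z_{\theta_0}=q)$.

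We can now state exactly how much smoothness a given increase in variance buys.

**Corollary IV.5.** *I.) Fix $\beta>0$. Among the exact rules with $\sigma^2\le(1+\beta)\alpha(1-\alpha)/m$,*

$$\inf\rho^2\ \sim\ \frac{3\kappa}{5\sqrt{5\beta\,\alpha(1-\alpha)\,m}}.\tag{IV.9}$$

*II.) Among all exact rules, $\inf(\sigma+\rho)\asymp m^{-1/3}$.*

*Proof.* In I, Lemma IV.2 gives $\delta^2\le(\beta+o(1))\alpha(1-\alpha)/m$, and Theorem IV.1 gives the lower bound. For the upper bound, use the jittered rule with $f(q)^2h^2/5=\beta'\alpha(1-\alpha)/m$, where $\beta'<\beta$. By Theorem IV.4 and Lemma IV.2 it meets the constraint for large $m$. Then let $\beta'\uparrow\beta$.

In II, if $\sigma\le m^{-1/3}$, then $\delta\le2m^{-1/3}$, and Theorem IV.1 gives $\rho\ge m^{-1/3}/L$. The jittered rule with $h=m^{-1/3}$ gives the upper bound. □

## V. Approximate Coverage

### A. Small Coverage Errors

Lemma II.3 relies on an equality, so the cube root law might be expected to disappear as soon as any coverage error is allowed. We now determine the error at which it does.

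An inexact rule can be made flat at one chosen parameter, so the errors have to be measured on a segment. Assumption II.5 holds at all points of the line near $\theta_0$, with common constants and moduli of continuity. We can therefore fix $t_1>0$ such that (II.6) and the estimates of Section IV.B hold uniformly when the base point moves in $[0,t_1]$. Define

$$\bar\sigma=\sup_{0\le t\le t_1}\|C_t-\alpha\|_2,\qquad\bar\rho=\sup_{0\le s<t\le t_1}\frac{\|C_t-C_s\|_2}{t-s}.\tag{V.1}$$

The next bound is non-asymptotic and also covers derivatives of higher order. Its proof uses a change of measure of the kind found in constrained risk and bias–variance inequalities [16][17].

**Theorem V.1.** *For every integer $r\ge1$ there is a constant $L_r$, depending also on the model and $\alpha$, with the following property. If a rule is $\varepsilon$-exact and $L_r(\bar\sigma+m\varepsilon^2+1/m)\le t\le1/L_r$, then*

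$$\mathbb E\Big(\sum_{j=0}^r(-1)^j\binom rjC_{jt}\Big)^2\ \ge\ \frac{t}{L_r\,m}.\tag{V.2}$$

*Proof.* Given $U_0=\alpha$, the variable $\zeta$ is centered and has positive variance. By A3 there are constants $a,M_0,p_0>0$ such that $\mathbb P(\zeta>a,\ M\le M_0\mid U_0=u)\ge p_0$ for all $u$ near $\alpha$. For small $t$, the set of paths

$$A=\{\alpha-at/2<U_0\le\alpha,\ \zeta>a,\ M\le M_0\}$$

thus has probability $p\ge p_0at/2$. By part I of Lemma II.6, these paths satisfy $U_0\le\alpha<U_{jt}$ for $j=1,\dots,r$. We take $L_r$ large enough for this to hold, and also for $rt\le t_1$ and $mp\ge1$.

Put $\psi=\mathbb I_A-p$ and $z=(mp)^{-1/2}\le1$. Then $(1+z\psi)\,dP$ is a model. The likelihood ratio $\mathcal L=\prod_{i=1}^{m-1}(1+z\psi(Z^{(i)}))$ satisfies $\mathbb E\mathcal L=1$ and $\mathbb E\mathcal L^2\le(1+z^2p)^m<4$.

Expressed through the original model, the coverage at $jt$ under the new model is

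$$\mathbb E\big[\mathcal L\,\big(C_{jt}+z\,\Psi_j(C_{jt})\big)\big],\qquad\text{where }\ \Psi_j(u)=\mathbb E[\psi\,\mathbb I_{\{U_{jt}\le u\}}].$$

This number is within $\varepsilon$ of $\alpha$. The function $\Psi_j$ is $1$-Lipschitz, and $\Psi_j(\alpha)=p\,\mathbb I_{\{j=0\}}-p\alpha$.

Multiply by $(-1)^j\binom rj$ and sum over $j$, so that the constant terms cancel. If $X$ denotes the sum in (V.2), the Cauchy–Schwarz inequality gives

$$2\|X\|_2\ \ge\ zp-2^{r+1}z\bar\sigma-2^r\varepsilon=\sqrt{\frac pm}\,\Big(1-\frac{2^{r+1}\bar\sigma}{p}-2^r\sqrt{\frac{m\varepsilon^2}{p}}\Big).$$

For large $L_r$ the last factor is at least $1/2$, which proves (V.2). □

**Corollary V.2.** *Suppose that a sequence of exact rules has $\bar\sigma=O(m^{-1/2})$, and that $C_t$ is twice continuously differentiable on $[0,t_1]$. Then $\sup_t\|\ddot C_t\|_2$ is at least of order $m^{1/4}$.*

*Proof.* Use $r=2$, $t\asymp m^{-1/2}$ and $\|C_0-2C_t+C_{2t}\|_2\le t^2\sup_s\|\ddot C_s\|_2$. □

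So for an exact method that keeps the usual Monte Carlo accuracy, the curvature of the coverage must diverge as the number of resamplings grows.

### B. The Critical Tolerance

**Theorem V.3.** *Let $\mathcal E_m(\varepsilon)$ be the infimum of $\bar\sigma+\bar\rho$ over all $\varepsilon$-exact rules.*

*I.) If $\varepsilon=O(m^{-2/3})$, then $\mathcal E_m(\varepsilon)\asymp m^{-1/3}$.*

*II.) If $m^{2/3}\varepsilon\to\infty$, then $\mathcal E_m(\varepsilon)=o(m^{-1/3})$.*

*Proof.* If $\varepsilon=O(m^{-2/3})$ and $\bar\sigma\le m^{-1/3}$, then Theorem V.1 with $r=1$ and $t\asymp m^{-1/3}$ shows that $\bar\rho$ is at least of order $m^{-1/3}$. Conversely, when $C_t$ is Lipschitz in $t$, we have $\bar\rho^2\le\operatorname{ess\,sup}_t\mathbb E\dot C_t^2$. So the jittered rule with $h=m^{-1/3}$ gives the matching upper bound, which proves I.

For II we remove the jitter and protect the coverage by checking the threshold against smaller and smaller bandwidths, in the spirit of Lepski's method [18]. After decreasing $\varepsilon$, we may assume that $\varepsilon\le m^{-1/2}$. Let $\tau=\lfloor m\varepsilon\rfloor$, so that $\tau/m^{1/3}\to\infty$. Fix $\Lambda\ge1$, put $n=\lfloor\frac13\log_2m\rfloor$, and for $0\le j\le n$ define

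$$h_j=\Lambda2^{-j}m^{-1/3},\qquad\tau_j=\Big\lfloor\frac\tau2\big(1-2^{-j/8}\big)\Big\rfloor,$$

$$N_j(x)=\sum_{i=1}^{m-1}H\Big(\frac{x-Z^{(i)}_\theta}{h_j}\Big),\qquad T_j=\Big\{x:\big|N_j(x)-k+\tfrac12\big|\le\tau_j\Big\}.$$

Each $T_j$ is an interval whose endpoints are roots of the type studied in Lemma IV.3, with $l=k\pm\tau_j$. The interval $T_0$ is a single point. At the last level, let $\tau_{n+1}=\tau$, let $N_{n+1}(x)$ be the number of alternative values not exceeding $x$, and let $T_{n+1}=[Y^{(k-\tau)}_\theta,Y^{(k+\tau)}_\theta]$.

The threshold $c_\theta$ is obtained by starting from $T_0$ and projecting successively onto $T_1,\dots,T_{n+1}$. Since $c_\theta\in T_{n+1}$, its coverage lies between $(k-\tau)/m$ and $(k+\tau)/m$ in every model. The rule is thus $\varepsilon$-exact, and $\bar\sigma=O(m^{-1/2})$.

We next bound the probability that the $j$-th projection moves the point. Below, the constants in $O(\cdot)$ may depend on $\Lambda$. A move requires an endpoint $x$ of $T_{j-1}$ to lie outside $T_j$, and then

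$$|N_j(x)-N_{j-1}(x)|\ge\tau_j-\tau_{j-1}.$$

Apply Lemma IV.3 to this endpoint with $h=h_{j-1}$, and write $x=y+hb$. Both $N_j(x)$ and $N_{j-1}(x)$ are averages of $l+N(b-u)$ over symmetric distributions of $u$ on $[-1,1]$. Both are therefore within $W$ of $l+mhf(y)b$, so they differ by at most $2W$.

Since $mh_0^3=O(1)$, we have $\mathbb EW^4=O((mh_{j-1})^2)$. Also $\tau_j-\tau_{j-1}\ge2^{-j/8}\tau/L$ for $j\le n$ and large $m$, while $\tau_{n+1}-\tau_n\ge\tau/2$. By Markov's inequality, the probability of a move is

$$O\big(2^{-3j/2}\,m^{4/3}\tau^{-4}\big)\ \text{ for }1\le j\le n,\qquad O\big(m^{2/3}\tau^{-4}\big)\ \text{ for }j=n+1.\tag{V.3}$$

The threshold is built from the endpoints by maxima and minima, so it has Lipschitz constant at most $\max_iM^{(i)}$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, for almost every $t$, almost surely $\dot c_t$ is the derivative of the endpoint reached by the last move, or of $T_0$ if there was no move. This endpoint is selected by the values $Z_t^{(i)}$ alone, so (II.6) applies.

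For a small fixed $\gamma$, the events $\Omega_\gamma$ belonging to the endpoints of $T_0,\dots,T_n$ all hold except with probability $O(1/m)$. On these events, (II.6) is $O(2^jm^{-2/3})$ if the last move has index $1\le j\le n$. It is bounded in all other cases. By (V.3), the outcomes with at least one move contribute

$$O\big(m^{2/3}\tau^{-4}+1/m\big)=o(m^{-2/3})$$

to $\mathbb E\dot C_t^2$. The outcomes without a move contribute at most $L/(mh_0)+o(h_0^2)$, by the computation of (IV.8) with $\eta=0$.

These bounds are uniform in $t$, and so $\limsup_m m^{2/3}(\bar\sigma^2+\bar\rho^2)\le L/\Lambda$. As $L$ does not depend on $\Lambda$, and $\Lambda$ is arbitrary, II follows. □

## VI. Conclusion

Several questions remain open. Our lower bounds are in mean square and concern regions obtained by thresholding a given reference variable, so it would be useful to know how far $\kappa$ can be reduced by choosing the reference variable or the coupling of the seeds. We have also not determined the best rate above the critical tolerance, or treated black boxes that are discontinuous in the parameter.

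We have shown that a rank can be both exact and differentiable, and determined the cost. Every exact threshold rule obeys the trade-off (I.1) between added noise and roughness, and the jittered rank with the Epanechnikov kernel attains it with the best constant. The value and the slope of the conditional coverage can be controlled together at rate $m^{-1/3}$, and a faster rate becomes possible exactly when the tolerated coverage error is of larger order than $m^{-2/3}$.
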